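# Deterministic First-Order Methods with Step-Proportional Deviations: The Optimal Rate Is $4^{\log^* N}/N^2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgin, Grillo, and Helou showed that FISTA keeps its $O(1/k^2)$ rate when a neural network displaces the points at which gradients are evaluated, provided the displacements respect a rapidly shrinking budget. We ask whether this budget can be replaced by a safeguard that lets each step be altered by a fraction $\delta$ of its length. The method observes the displaced point and receives the exact gradient there, and it has no other access to the smooth term. For convex composite problems of unrestricted dimension, we determine the best worst-case optimality gap that a deterministic method can guarantee after $N$ gradient evaluations. For $0<\delta\le1/2$ it equals, up to absolute constants,

$$4^{\max\{0,\ \log^*N-\log^*(1/\delta)\}}\ \frac{L_fD^2}{N^2},$$

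where $L_f$ is the smoothness parameter, $D$ bounds the initial distance to a solution, and $\log^*$ is the iterated logarithm. For each fixed $\delta\in(0,1)$ the optimal rate is $\Theta(4^{\log^*N}/N^2)$. Thus no fixed positive fraction is compatible with an $O(1/N^2)$ guarantee, although $\delta=1/\log\log N$ is. The lower bound already holds for smooth unconstrained problems.

**Keywords:** Convex Optimization, Learned Deviations, Oracle Complexity

**MSC codes:** 68Q25, 90C25, 90C60

## 1 Introduction

### 1.1 Learned Deviations in Convex Composite Optimization

A deviation-based method lets an untrusted procedure, typically a trained network, modify each iteration within a prescribed set called the safeguard. Its convergence guarantee must hold for every choice in that set. One would like both a large safeguard and a fast rate.

Banert, Rudzusika, Öktem, and Adler [1] work with a large safeguard. For smooth problems, they allow the gradient step to be altered by any vector whose norm is at most a fraction $\delta<1$ of the length of the step. They bound the optimality gap by $O(k^{-(1-\delta^2)})$ [1, Thm. 3.1].

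Birgin, Grillo, and Helou [4] obtain the rate $O(1/k^2)$ of FISTA [3] for composite problems. Their method introduces a deviation that moves the gradient evaluation from the extrapolated point $y_k$ to a nearby point $\tilde y_k$. The permitted displacement is small. When their parameters satisfy $\alpha>0$ and $\inf\tau_k>0$, Lemmas 3.2 and 3.4 of [4] give a bound on $\sum_kk^2\|\tilde y_k-y_k\|^2$. Between iterations $N$ and $2N$, the root mean square displacement is therefore $O(N^{-3/2})$. By comparison, covering a fixed distance in $N$ iterations takes steps of average length of order $1/N$.

This raises the question of how far the result of [4] can be pushed. Can some method combine its $O(1/k^2)$ rate with the step-proportional safeguard of [1]?

### 1.2 Inexact Methods and Lower Bounds

Gradients computed at shifted points are an example of the inexact oracles of Devolder, Glineur, and Nesterov [5], whose errors are measured in absolute terms. Relative errors in the gradient itself are studied in [13, 14, 15]. In that model the method receives a wrong gradient and does not know the error. Here the gradient is exact and the deviation is observed, so lower bounds for that model do not apply.

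We know of no earlier complexity analysis of general methods under step-proportional deviations. Standard tools leave a gap. The classical lower bound is $\Omega(1/N^2)$ [6, 12]. Repeating each FISTA step $O(\log N)$ times, until its deviation is negligible, gives $O(\log^2N/N^2)$.

Our proofs use several known ideas. The upper bound treats an inner method as an inexact proximal step, as in accelerated proximal point methods [9, 11]. It relies on a certificate similar to the one in [8], and it pays for deviations with a slack term, as in [1, 4]. The lower bound uses a resisting oracle [12] and a smoothed maximum of affine functions [10]. Constant losses over $\log^*N$ levels of recursion are familiar from other algorithms, such as Fürer's [7]. The main new ingredient is Lemma 4.3, which shows that the loss at each level cannot be avoided.

### 1.3 Contributions

Let $0<\delta\le1/2$ and $\nu=\max\{0,\log^*N-\log^*(1/\delta)\}$.

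- We construct a method whose gap after $N$ gradient evaluations is $O(4^\nu L_fD^2/N^2)$ for all admissible deviations (Theorem 3.1). The number $N$ is given in advance.
- We prove that, in dimension at least $(N+1)(\nu+4)$, every deterministic method has a worst-case gap of $\Omega(4^\nu L_fD^2/N^2)$ (Theorem 4.1). No linear span assumption is made, and the method may use function values at the displaced points.

The question above therefore has a negative answer for deterministic methods and every fixed $\delta>0$. The two bounds also identify exactly how quickly $\delta$ must decrease with $N$ to restore the rate of FISTA. These results concern worst-case guarantees. Our constants are large, and we make no claim about practical running times.

### 1.4 Paper Organization

Section 2 defines the model and describes the method. Section 3 proves its convergence rate. Section 4 proves the matching lower bound and draws the consequences for [4]. Section 5 lists open questions.

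**Notation:** The norm and inner product are Euclidean, and $\log$ has base 2. Let $\mathrm{tw}(0)=1$ and $\mathrm{tw}(j+1)=2^{\mathrm{tw}(j)}$. Then $\log^*x=\min\{j\ge0:x\le\mathrm{tw}(j)\}$, so that $\log^*(\log x)=\log^*x-1$ for $x>1$.

## 2 Optimization problem and proposed method

We study the problem

$$\min_{x\in\mathbb R^n}F(x):=f(x)+g(x)\tag{1}$$

under the same assumptions as [4].

**Assumption A1** *The function $f:\mathbb R^n\to\mathbb R$ is convex and has an $L_f$-Lipschitz gradient.*

**Assumption A2** *The function $g:\mathbb R^n\to(-\infty,\infty]$ is closed, convex, and proper.*

**Assumption A3** *Problem (1) has a solution $x_*$ with $\|x_0-x_*\|\le D$, where $x_0$ is the starting point. We write $F_*=F(x_*)$.*

A *method* is a deterministic procedure that knows $x_0$, $g$, $L_f$, $D$, $\delta$, and $N$. It accesses $f$ only through *rounds*. Set $\tilde y_0=x_0$. In round $k$, the method proposes a point $y_k$. The proposal is then replaced by an arbitrary *gradient point* $\tilde y_k$ such that

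$$\|\tilde y_k-y_k\|\le\delta\,\|y_k-\tilde y_{k-1}\|,\tag{2}$$

and the method receives $\tilde y_k$, $f(\tilde y_k)$, and $\nabla f(\tilde y_k)$. After at most $N$ rounds it returns a point $x_N$, which is not displaced.

The proposals $y_{k+1}=\tilde y_k-\nabla f(\tilde y_k)/L_f$ give the smooth scheme of [1]. If the proposals are the extrapolated points of FISTA, then $\tilde y_k-y_k$ plays the role of the deviation $(1-\tau_k)\Delta y_k$ in [4, Alg. 1].

We define

$$\mathcal E(N,\delta):=\inf_{\text{methods}}\ \sup\ \frac{F(x_N)-F_*}{L_fD^2},\qquad \nu:=\max\{0,\ \log^*N-\log^*(1/\delta)\}.\tag{3}$$

The supremum ranges over all dimensions, all problems satisfying A1–A3, and all deviations satisfying (2).

Our method is built recursively from procedures of the following kind.

**Definition 2.1** *An $(m,\lambda)$-routine starts at the current gradient point $q$, uses at most $m$ rounds, and returns $z\in\operatorname{dom}g$ and $G\in\mathbb R^n$. For every problem, every $q$, and all admissible deviations, its output must satisfy*

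$$F(z)\le F(u)+\langle G,q-u\rangle-\frac\lambda2\|G\|^2-\frac{S^2}{4m^9\lambda},\qquad\forall u\in\mathbb R^n.\tag{4}$$

*Here $S:=\max\{\|z-q\|,\|q^+-q\|,\lambda\|G\|\}$, and $q^+$ is the last gradient point of the routine.*

An $(m,\lambda)$-routine is also an $(m',\lambda)$-routine for every $m'\ge m$. The identity

$$\langle G,q-u\rangle-\frac\lambda2\|G\|^2=\frac{\|q-u\|^2-\|q-\lambda G-u\|^2}{2\lambda}\tag{5}$$

shows that a routine started at $x_0$ satisfies $F(z)-F_*\le\|x_0-x_*\|^2/(2\lambda)$. The last term of (4) is the slack that pays for deviations.

Algorithm 1 runs FISTA with a routine in place of the proximal gradient step. Each extrapolated point is proposed several times, which reduces its deviation geometrically.

> **Algorithm 1:** Nested FISTA with repeated proposals
>
> **Require:** an $(m,\lambda)$-routine $\mathcal R$, integers $K\ge2$ and $h\ge1$, and the current gradient point $q$.
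>
> 1. $z_0=v_0=q$, $\ t_1=1$
> 2. **for** $i=1,\dots,K$ **do**
> 3. $\quad w_i=(1-1/t_i)z_{i-1}+v_{i-1}/t_i$
> 4. $\quad$ Propose $w_i$ in $h$ consecutive rounds, and let $q_i$ be the last gradient point
> 5. $\quad$ Run $\mathcal R$ from $q_i$ to obtain $z_i$ and $G_i$
> 6. $\quad v_i=v_{i-1}-t_i\lambda G_i$
> 7. $\quad t_{i+1}=\big(1+\sqrt{1+4t_i^2}\big)/2$
> 8. **end for**
> 9. **return** $z=z_K$ and $G=(q-v_K)/(t_K^2\lambda)$

We will use the standard relations $(i+1)/2\le t_i\le i$ and $t_{i+1}^2-t_{i+1}=t_i^2$.

## 3 Convergence results

The first lemma provides the innermost routine. The second shows that Algorithm 1 turns one routine into another.

**Lemma 3.1** *There is a $(1,1/(2L_f))$-routine.*

*Proof:* Let $\lambda=1/(2L_f)$ and propose $q$. By (2), this proposal cannot be displaced. Return the minimizer $z$ of $g(\cdot)+\|\cdot-q+\lambda\nabla f(q)\|^2/(2\lambda)$, together with $G=(q-z)/\lambda$.

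Then $G-\nabla f(q)\in\partial g(z)$. Convexity and the descent lemma give

$$F(u)\ge F(z)+\langle G,u-z\rangle-\frac{L_f}2\|z-q\|^2.$$

Hence $F(z)\le F(u)+\langle G,q-u\rangle-\frac34\lambda\|G\|^2$. This is (4), since $S=\lambda\|G\|$. □

**Lemma 3.2** *If $\delta^h\le(2mK)^{-9}$, then Algorithm 1 is a $(K(m+h),\,t_K^2\lambda)$-routine.*

*Proof:* Let $q_i^+$ and $S_i$ be the quantities of Definition 2.1 for the $i$-th call of $\mathcal R$. Set $q_0^+=q$, $S_*=\max_iS_i$, and

$$\varrho_i=\max\{\|z_i-q\|,\ \|v_i-q\|,\ \|q_i^+-q\|\}.$$

By line 3, $\|w_i-q\|\le\varrho_{i-1}$. By line 4 and (2),

$$\|q_i-w_i\|\le\delta^h\|q_{i-1}^+-w_i\|\le2\delta^h\varrho_{i-1}\le\varrho_{i-1}/K.$$

The points $z_i$ and $q_i^+$ lie within $S_*$ of $q_i$, and $\|v_i-v_{i-1}\|\le KS_*$. Therefore $\varrho_i\le(1+1/K)\varrho_{i-1}+KS_*$. Since $\varrho_0=0$ and $(1+1/K)^K<3$, we obtain

$$\varrho_i\le2K^2S_*,\qquad\|q_i-w_i\|\le4\delta^hK^2S_*,\qquad 1\le i\le K.\tag{6}$$

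Fix $u\in\operatorname{dom}g$. Apply (4) to the $i$-th call at the point $u_i=(1-1/t_i)z_{i-1}+u/t_i$, for which $w_i-u_i=(v_{i-1}-u)/t_i$. Multiplying by $t_i^2$ and using the convexity of $F$ and line 6 gives

$$
\begin{aligned}
t_i^2(F(z_i)-F(u))\le{}&t_{i-1}^2(F(z_{i-1})-F(u))+\frac{\|v_{i-1}-u\|^2-\|v_i-u\|^2}{2\lambda}\\
&+\frac{t_i^2}{\lambda}\Big(S_i\|q_i-w_i\|-\frac{S_i^2}{4m^9}\Big).
\end{aligned}
$$

For $i=1$ the first term on the right is absent. By (6) and $1\le t_i\le K$, the last terms sum to at most

$$\frac1\lambda\Big(4\delta^hK^5-\frac1{4m^9}\Big)S_*^2\le-\frac{S_*^2}{8m^9\lambda}.$$

Put $\lambda'=t_K^2\lambda$. Summing over $i$ and dividing by $t_K^2$ yields

$$F(z_K)-F(u)\le\frac{\|q-u\|^2-\|v_K-u\|^2}{2\lambda'}-\frac{S_*^2}{8m^9\lambda'}.$$

We have $v_K=q-\lambda'G$, so the quantity $S$ for Algorithm 1 equals $\varrho_K$. By (6) and $K\ge2$,

$$\frac{S_*^2}{8m^9}\ge\frac{S^2}{32m^9K^4}\ge\frac{S^2}{4(Km)^9}.$$

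Together with (5), this proves (4). □

Each level of nesting loses a factor of about 2 in the ratio $\sqrt\lambda/m$. It remains to count the levels.

**Theorem 3.1** *There is an absolute constant $C_2$ such that, for every $\delta\in(0,1/2]$ and $N\ge1$, some method satisfies*

$$F(x_N)-F_*\le C_2\,4^\nu\,\frac{L_f\|x_0-x_*\|^2}{N^2}$$

*under Assumptions A1–A3, for all deviations satisfying (2). The method uses no function values and at most $N$ proximal evaluations.*

*Proof:* We construct an $(N,\lambda_N)$-routine for each $N$ and write $\phi(N)=\sqrt{L_f\lambda_N}/N$. Let $N_0=2^{30}$.

If $N\le N_0$, use Lemma 3.1. If $N_0<N\le1/\delta$, apply Lemma 3.2 to the routine of Lemma 3.1 with $h=9$ and $K=\lfloor N/10\rfloor$. In both cases $\phi(N)$ is bounded below by a positive absolute constant.

If $N>\max\{N_0,1/\delta\}$, set

$$m=\lceil\log^2N\rceil,\qquad h=\lceil9\log(2N)\rceil,\qquad K=\lfloor N/(m+h)\rfloor.$$

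Then $K\ge2$ and $\delta^h\le(2N)^{-9}\le(2mK)^{-9}$, so Lemma 3.2 applies to the routine constructed for $m$. Since $t_K\ge N/(2(m+h))$ and $h\le10\sqrt m$,

$$\phi(N)\ge\frac{\phi(m)}{2(1+10/\sqrt m)}.\tag{7}$$

Suppose that the recursion makes $J$ such steps. Each step satisfies $m\le N/2$, so the product of the factors $1+10/\sqrt m$ is bounded by an absolute constant.

Each step also satisfies $m^{1/3}\le\log(N^{1/3})$, and hence lowers $\log^*(N^{1/3})$ by at least one. If $J\ge1$, the last step starts from some $N'>\max\{N_0,1/\delta\}$. For this value $(N')^{1/3}\ge\log N'$, so

$$\log^*\big((N')^{1/3}\big)\ge\log^*N'-1\ge\log^*(1/\delta)-1.$$

It follows that $J\le\nu+2$. By (7), $2^\nu\phi(N)$ is bounded below by a positive absolute constant. Running the routine from $x_0$ gives the result. □

## 4 Lower complexity bound

Throughout this section $g=0$. The hard function will be the Moreau envelope of a maximum of affine functions, chosen while the method runs. We describe the construction as a game, so that copies of it can be placed inside one another.

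### 4.1 An auxiliary game

A play between a *builder* and an *opponent* starts from a point $\tilde y_0$ and a finite set of vectors, called the *past*. A unit vector is *fresh* if it is orthogonal to $\tilde y_0$, to the past, and to every vector named so far in the play. We assume that the dimension is large enough for fresh vectors to exist, and we count them in the proof of Theorem 4.1.

Round $k$ has three moves.

1. The opponent names a point $y_k$.
2. The builder names some fresh vectors and then a point $\tilde y_k$ satisfying (2). It may also add finitely many affine functions, called *pieces*, to a list. Their gradients must lie in the span $E_k$ of all fresh vectors that it has named in this play. Let $H_k$ be the maximum of all pieces listed so far.
3. The opponent names a point $p_k$. The orthogonal projection of $\tilde y_k-p_k$ onto $E_k$ must lie in the convex hull of $0$ and the gradients of the listed pieces.

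**Definition 4.1** *A strategy of the builder is an $(m,\beta,\kappa)$-strategy if the following hold after each round $k\le m$, for every start and every opponent.*

- *(S1) Every listed piece $\ell$ satisfies $\ell(0)\le0$.*
- *(S2) Every piece $\ell$ added in round $k$ satisfies $\ell(p_j)\le H_j(p_j)$ for all $j<k$.*
- *(S3) $H_k(p_k)\ge-\beta$.*
- *(S4) Some $\omega\in E_k$ with $\|\omega\|^2\le\kappa$ satisfies $\langle\nabla\ell,\omega\rangle\le-1$ for all listed pieces.*

*We call $\beta$ the drop and $\kappa$ the cost. A pair $(m,a)$ is attainable if there is an $(m,\beta,\kappa)$-strategy with $\beta,\kappa>0$ and $\beta\kappa\le a^2$.*

We will use two simple observations.

*Scaling.* For $\theta>0$, multiply all points by $\sqrt\theta$ and replace each piece $\ell$ by $\theta\ell(\cdot/\sqrt\theta)$. This preserves the rules, multiplies the drop by $\theta$, and divides the cost by $\theta$. Hence, if $(m,a)$ is attainable, there is an $(m,\beta,a^2/\beta)$-strategy for every $\beta>0$.

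*Subplays.* During consecutive rounds, the builder may follow another strategy, taking the old past and everything named so far as its past. Fix an affine function $\psi$ whose gradient lies in the span of the builder's earlier fresh vectors. For each piece $\ell$ of the subplay, the builder lists $\psi+\ell$.

The opponent's moves are then legal in the subplay. Indeed, projection onto the fresh vectors of the subplay sends $\nabla(\psi+\ell)$ to $\nabla\ell$ and sends the gradients of all earlier pieces to $0$. Moreover, $\nabla\ell$ is orthogonal to every $p_j$ that precedes the subplay, so

$$\psi(p_j)+\ell(p_j)=\psi(p_j)+\ell(0)\le\psi(p_j).\tag{8}$$

At the points $p_j$ within the subplay, property (S2) is inherited.

**Lemma 4.1** *The pair $(1,1)$ is attainable without deviations. If $(m_1,a_1)$ and $(m_2,a_2)$ are attainable, then so is $(m_1+m_2,a_1+a_2)$, by playing the two strategies in succession.*

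*Proof:* For the first claim, name a fresh $e$, set $\tilde y_1=y_1$, and list $\langle e,\cdot\rangle$. Then $\langle e,p_1\rangle\ge-1$, and $\omega=-e$ satisfies (S4).

For the second claim, play an $(m_1,a_1,a_1)$-strategy. Follow it with an $(m_2,a_2,a_2)$-strategy as a subplay, with $\psi\equiv-a_1$. Property (S2) follows from (8) and from (S3) for the first strategy. The drops add. The two vectors $\omega$ lie in orthogonal subspaces, so their sum satisfies (S4) and the costs add as well. □

The next lemma converts a strategy into a hard problem.

**Lemma 4.2** *Suppose that $(N,a)$ is attainable. Then, for every method, there are a problem satisfying A1–A3 with $g=0$ and admissible deviations such that*

$$F(x_N)-F_*\ge\frac{L_fD^2}{4(a+1)^2}.$$

*Proof:* By translating and rescaling, assume $x_0=0$ and $L_f=1$. We may also assume that the method uses all $N$ rounds. Put $\beta=D^2/(4(a+1)^2)$. By Lemma 4.1 and scaling, there is an $(N+1,\beta,(a+1)^2/\beta)$-strategy that does not deviate in its last round.

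Let the method supply $y_1,\dots,y_N$, and let $y_{N+1}=x_N$ be its output. Define

$$\varphi_k=\max\{H_k,-2\beta\},\qquad p_k=\operatorname*{argmin}_p\Big\{\varphi_k(p)+\tfrac12\|p-\tilde y_k\|^2\Big\}.$$

This move is legal because $\tilde y_k-p_k\in\partial\varphi_k(p_k)$. In round $k$, give the method the value $\varphi_k(p_k)+\frac12\|p_k-\tilde y_k\|^2$ and the gradient $\tilde y_k-p_k$.

Let $\varphi=\varphi_{N+1}$ and $f(y)=\min_p\{\varphi(p)+\frac12\|p-y\|^2\}$. This Moreau envelope is convex and 1-smooth, and its gradient at $y$ is $y$ minus the minimizing $p$ [2, §6.7].

We have $\varphi\ge\varphi_k$ everywhere, with equality at $p_k$ by (S2). Hence $p_k$ is also the minimizer in the definition of $f(\tilde y_k)$. All answers given to the method are therefore correct for $f$.

By (S1) and (S4), every piece is at most $-2\beta$ at $x_*=2\beta\omega$. Thus $x_*$ minimizes $f$, with value $-2\beta$, and $\|x_*\|^2\le4\beta(a+1)^2=D^2$. Finally, (S3) gives $f(x_N)\ge H_{N+1}(p_{N+1})\ge-\beta$. □

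Lemma 4.1 makes $(N,N)$ attainable, which recovers the classical $\Omega(1/N^2)$ bound. To go further, we use the deviations to reduce the ratio $a/m$.

### 4.2 Halving the ratio

In Lemma 4.1, the values $H_j(p_j)$ stay above a constant floor that is lowered after each subplay. We replace this floor by the maximum of $m$ affine functions. These functions vary very slowly along one fresh direction, and a weighted mean of them is constant.

While the steps are short, the position along that direction is almost frozen. Only the functions that are highest there need to be lowered, which reduces the drop. A long step can change the position. However, it permits a deviation so large that many subsequent rounds cause no drop and almost no cost.

**Lemma 4.3** *Let $\delta\in(0,1/2]$ and $m\ge\max\{8,1/\delta\}$. If $(m,a)$ is attainable and $a\ge1$, then some pair $(m',a')$ with $a'\ge1$ is attainable, where*

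$$2m\le m',\qquad(m')^7\le2^{m^7},\qquad\frac{a'}{m'}\le\frac12\,e^{4/\sqrt m}\,\frac am.\tag{9}$$

*Proof:* **Parameters.** For $i=1,\dots,m$, set

$$\pi_i=\frac{2i-1}{m^2},\qquad c_i=\frac{\mu m}{i},\qquad\text{where}\quad\frac1\mu=2-\frac1m\sum_{j=1}^m\frac1j.$$

Since the harmonic sum lies between $0$ and $\min\{m,2\sqrt m\}$, we have

$$\sum_{j\le i}\pi_j=\frac{i^2}{m^2},\qquad\sum_{i=1}^m\pi_ic_i=1,\qquad\frac12\le\mu\le\min\Big\{1,\ \frac12+\frac1{\sqrt m}\Big\}.\tag{10}$$

In particular, $0<c_i\le m$. Set also

$$T=m^5,\quad\gamma=m^4,\quad\Lambda=\gamma(2/\delta)^T,\quad r=24T^2\Lambda,\quad K=\lceil r^2\rceil,\quad\eta=\frac1{8m^4}.$$

The new play has $K$ *blocks* of $T$ rounds each.

**The floor.** In the first round, the builder names a fresh vector $e_0$. It maintains the affine functions

$$\psi_i(x)=(c_i-1)\frac{\langle e_0,x\rangle}{r}-b_i,\qquad i=1,\dots,m.$$

The numbers $b_i$ start at $0$ and only increase. Let $\Gamma=\max_i\psi_i$ and $B=\sum_i\pi_ib_i$. By (10),

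$$\Gamma\ge\sum_i\pi_i\psi_i=-B\quad\text{everywhere}.\tag{11}$$

We will prove that, after each round $k$, the current floor satisfies

$$H_j(p_j)\ge\Gamma(p_j),\qquad\forall j\le k.\tag{12}$$

Since $\Gamma$ only decreases, it suffices to check the case $j=k$.

Consider one block, and let $\bar y$ be the gradient point that precedes it. Call round $k$ *long* if $\|y_k-\tilde y_{k-1}\|>\Lambda$.

**Rounds before the first long round of the block.** The builder runs consecutive subplays of $m$ rounds each, so there are at most $m^4$ of them. A long round interrupts the current subplay permanently.

At the start of a subplay, let $\zeta=\Gamma(\bar y)$, and let $i$ be the largest index with $\psi_i(\bar y)=\zeta$. Let $\psi$ be a fixed copy of the current $\psi_i$. The builder follows an $(m,c_i^2,a^2/c_i^2)$-strategy and lists $\psi+\ell$ for each of its pieces $\ell$. Immediately after copying $\psi$, it increases every $b_j$ so as to make the update

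$$\psi_j(\bar y)\ \leftarrow\ \min\{\psi_j(\bar y),\ \zeta-c_i^2\}-2\eta.\tag{13}$$

The listed pieces satisfy (S1) because $\psi(0)\le0$. They satisfy (S2) by (8) and by (12) for the floor before the update.

Let round $k$ belong to this subplay. No round of the block has been long, so (2) gives $\|\tilde y_k-\bar y\|\le2T\Lambda$. Every piece listed in our strategy has a derivative along $e_0$ of absolute value at most $m/r$. Hence

$$|\langle e_0,p_k-\bar y\rangle|\le2T\Lambda+m/r\le3T\Lambda.$$

It follows that $\psi$ and each $\psi_j$ change by at most $3mT\Lambda/r=\eta$ between $\bar y$ and $p_k$. Using (S3) for the subplay and the updated floor, we obtain

$$H_k(p_k)\ge\psi(p_k)-c_i^2\ge\zeta-c_i^2-\eta=\Gamma(\bar y)+\eta\ge\Gamma(p_k).$$

This proves (12) for these rounds.

**Rounds from the first long round to the end of the block.** The floor is left unchanged. Number these rounds $s=1,2,\dots$, and put $d_s=(\delta/2)^s\Lambda$. Since $s\le T$, we have $d_s\ge\gamma$. Let $k$ be the round with number $s$. There are two cases.

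- If $\|y_k-\tilde y_{k-1}\|>d_{s-1}/2$, the builder names a fresh vector $e$, called a *mask*. It sets $\tilde y_k=y_k+d_se$, which satisfies (2), and lists the $m$ pieces $\psi_i+\gamma\langle e,\cdot\rangle$. This case always occurs for $s=1$.
- Otherwise, it sets $\tilde y_k=y_k$ and lists nothing.

The new pieces satisfy (S1). They satisfy (S2) by (12), because $e$ is orthogonal to all earlier $p_j$.

By induction on $s$, the most recent mask $e$ satisfies $\langle e,\tilde y_k\rangle\ge d_s$. This is immediate in the first case. In the second case, $\langle e,\tilde y_k\rangle\ge d_{s-1}-d_{s-1}/2\ge d_s$.

Every listed piece has derivative $0$ or $\gamma$ along $e$, so $\langle e,p_k\rangle\ge d_s-\gamma\ge0$. Consequently,

$$H_k(p_k)\ge\Gamma(p_k)+\gamma\langle e,p_k\rangle\ge\Gamma(p_k),$$

which completes the proof of (12).

**The drop.** Consider an update (13) with index $i$. Let $i^+$ be the largest index $j$ for which $\psi_j(\bar y)\ge\zeta-c_i^2$ before the update. Then $i^+\ge i$, and $i^+$ is the index used by the next subplay of the block, if there is one.

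The update increases $b_j$ by at most $c_i^2+2\eta$ for $j\le i^+$, and by exactly $2\eta$ for $j>i^+$. By (10), it increases $B$ by at most

$$c_i^2\Big(\frac{i^+}{m}\Big)^2+2\eta=\mu^2\Big(\frac{i^+}{i}\Big)^2+2\eta.$$

The ratio $i^+/i$ is at most $m$. Since the indices are nondecreasing within a block, this ratio differs from $1$ fewer than $m$ times per block. Also $2\eta m^4=1/4\le\mu^2$. Each block therefore increases $B$ by at most $\mu^2(m^4+m^3+1)$. By (11) and (12), property (S3) holds with

$$\beta'=K\mu^2(m^4+m^3+1).$$

**The cost.** For each subplay $P$ started so far, let $i(P)$ be its index and let $\omega_P$ be its vector from (S4). Define

$$\omega=re_0+\sum_Pc_{i(P)}\,\omega_P-\frac m\gamma\sum_{\text{masks }e}e.$$

A piece from a subplay with index $i$ has $\langle\nabla(\psi+\ell),\omega\rangle\le(c_i-1)-c_i=-1$. For a piece listed with a mask, the corresponding inner product is $(c_i-1)-m\le-1$. The summands of $\omega$ are mutually orthogonal, so

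$$\|\omega\|^2\le r^2+K\Big(m^4a^2+\frac{Tm^2}{\gamma^2}\Big)\le K(m^4+2)a^2=:\kappa'.$$

**Conclusion.** Put $m'=KT$ and $a'=K\mu(m^4+m^3+1)a$. Then $a'\ge1$ and $\beta'\kappa'\le(a')^2$, so $(m',a')$ is attainable. By (10),

$$\frac{a'}{m'}\le\frac12\Big(1+\frac2{\sqrt m}\Big)\Big(1+\frac2m\Big)\frac am\le\frac12\,e^{4/\sqrt m}\,\frac am.$$

Clearly $m'\ge2m$. Finally, $1/\delta\le m$ gives $m'\le2r^2T\le1152\,m^{33}(2m)^{2m^5}$. For $m\ge8$ it follows that

$$7\log m'\le77+231\log m+14m^5\log(2m)\le m^7.\qquad\square$$

### 4.3 The optimal rate

**Theorem 4.1** *Let $\delta\in(0,1/2]$, $N\ge1$, and $n\ge(N+1)(\nu+4)$. For every deterministic method, there are a problem on $\mathbb R^n$ satisfying A1–A3 with $g=0$ and deviations satisfying (2) such that*

$$F(x_N)-F_*\ge C_1\,4^\nu\,\frac{L_fD^2}{N^2},\qquad C_1=2^{-30}.$$

*Proof:* We first show that $(N,2^{13-\nu}N)$ is attainable. For $\nu\le5$, this follows from Lemma 4.1.

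Let $\nu\ge6$, and put $J=\nu-5$ and $j_0=\log^*(1/\delta)\ge1$. Start from $m_0=a_0=\max\{8,\lceil1/\delta\rceil\}$, an attainable pair by Lemma 4.1. Apply Lemma 4.3 repeatedly to obtain attainable pairs $(m_j,a_j)$.

Since $m_0\le\mathrm{tw}(j_0+2)$, we have $m_0^7\le\mathrm{tw}(j_0+4)$. By (9), $m_j^7\le\mathrm{tw}(j_0+4+j)$ for all $j$, and hence

$$m_J\le\mathrm{tw}(\log^*N-1)<N.$$

Moreover, $m_j\ge8\cdot2^j$, so

$$\frac{a_J}{m_J}\le2^{-J}\exp\Big(4\sum_{j\ge0}m_j^{-1/2}\Big)\le2^{7-J}.$$

Play $\lceil N/m_J\rceil\le2N/m_J$ copies of this strategy in succession, and stop after $N$ rounds. By Lemma 4.1, this attains $(N,2^{13-\nu}N)$.

Since $2^\nu\le2N$, we have $2^{13-\nu}N+1\le2^{14-\nu}N$. Lemma 4.2 now gives the stated bound.

It remains to check the dimension. The strategy of Lemma 4.1 names one fresh vector per round, and each application of Lemma 4.3 raises the maximum per round by at most one. Including $y_k$, $\tilde y_k$, and $p_k$, at most $\nu+4$ vectors are named in each of the $N+1$ rounds. □

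**Corollary 4.1** *The minimax gap defined in (3) has the following properties.*

1. *For all $\delta\in(0,1/2]$ and $N\ge1$, $\ C_14^\nu/N^2\le\mathcal E(N,\delta)\le C_24^\nu/N^2$.*
2. *For each fixed $\delta\in(0,1)$, $\ \mathcal E(N,\delta)=\Theta(4^{\log^*N}/N^2)$ as $N\to\infty$, with constants that depend on $\delta$.*
3. *For $\delta\ge1$, $\ \mathcal E(N,\delta)\ge C_1$ for all $N$.*
4. *For a sequence $\delta_N\in(0,1/2]$, $\ \mathcal E(N,\delta_N)=O(1/N^2)$ if and only if $\log^*N-\log^*(1/\delta_N)$ is bounded above.*

*Proof:* Item 1 combines Theorems 3.1 and 4.1. It implies item 4, and also item 2 for $\delta\le1/2$.

For $\delta\in(1/2,1)$, choose $j$ with $\delta^j\le1/2$. Repeating a proposal $j$ times simulates one round with parameter $1/2$. Thus, for $N\ge j$,

$$\mathcal E(N,1/2)\le\mathcal E(N,\delta)\le\mathcal E(\lfloor N/j\rfloor,1/2),$$

which completes item 2.

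For $\delta\ge1$, the choice $\tilde y_k=x_0$ for all $k$ is admissible. The method then learns only what it would learn by proposing $x_0$ once, so $\mathcal E(N,\delta)\ge\mathcal E(1,1/2)\ge C_1$. □

The guarantee of [4, Thm. 3.1] contains an additive constant, which comes from the initial budget. Such a constant does not avoid the lower bound.

**Corollary 4.2** *Fix $\delta>0$ and $L_f>0$. There are no deterministic method and constants $C,C'\ge0$ such that*

$$F(x_N)-F_*\le\frac{CL_f}{N^2}\big(\|x_0-x_*\|^2+C'\big)$$

*holds for every $N$, every dimension, every problem satisfying A1–A3, and all deviations satisfying (2).*

*Proof:* We may assume $\delta\le1/2$. Apply Theorem 4.1 with $D^2=C'+1$. The displayed bound would give $C_14^\nu\le2C$ for all $N$, whereas $\nu\to\infty$. □

This applies to Algorithm 1 of [4] with $\Delta z_k=0$, the setting used in the experiments there. Suppose that its safeguard is enlarged to admit every displacement satisfying (2), for some fixed $\delta>0$. Then no deterministic choice of step sizes, momentum, or restarts can preserve its $O(1/k^2)$ guarantee.

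## 5 Conclusion and future work

We determined, up to constants, the optimal worst-case rate of deterministic first-order methods in high dimension when every step may be altered by a fixed fraction of its length. The rate $O(1/N^2)$ obtained in [4] cannot be kept under this safeguard, and the loss is a factor of order $4^{\log^*N}$. The base 4 arises independently in the two proofs. In the upper bound it comes from $t_K^2\approx K^2/4$, and in the lower bound from $\mu^2\approx1/4$.

Our hard function is chosen adaptively and is not quadratic. We leave open whether the loss persists for randomized methods or for least-squares objectives. It would also be useful to know whether deviations learned for the nested method give early gains like those reported in [1, 4].
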